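# Long Relaxation Steps in Fixed Point Iterations for M/G/1-type Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed staircase iteration of Gemignani and Meini for the minimal nonnegative solution $G$ of the matrix equation of an M/G/1-type Markov chain with irreducible phase process. We give a rule for the relaxation parameter under which the iterates started from zero stay below $G$ and converge to it, whatever the drift $\eta$. Suppose that the jumps have finite second moment, that the blocks $A_{-1}$ and $A_1$ are nonzero, and that the nonzero columns of $G$ are positive. Then accuracy $\varepsilon$ is reached in $O\big(\log\frac2\varepsilon\,\log(2+\frac1{\varepsilon+|\eta|})\big)$ steps, with a constant that does not involve the drift. On an explicit family of chains with four phases, this order is optimal among all nonnegative parameter sequences that keep the iterates below $G$. On the same family, the sequences covered by the earlier convergence theorem need $\Omega(1/(\varepsilon+|\eta|))$ steps.

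## 1 Introduction

An M/G/1-type Markov chain is described by a stochastic block Hessenberg matrix
$$
P=\begin{bmatrix}\hat A_0&\hat A_1&\hat A_2&\cdots\\ A_{-1}&A_0&A_1&\cdots\\ &A_{-1}&A_0&\ddots\\ &&\ddots&\ddots\end{bmatrix}
$$
with nonnegative $n\times n$ blocks. In what follows, inequalities between matrices are entrywise, $\mathbf e$ is the vector of ones, and $\|\cdot\|$ is the infinity norm. The first passage probabilities of the chain, and through them its stationary distribution when it exists [11], are given by the minimal nonnegative solution $G$ of
$$
X=A_{-1}+A_0X+A_1X^2+A_2X^3+\cdots. \tag{1}
$$

Fixed point iterations are the simplest methods for computing $G$ [2, 9]. When started from zero they produce lower bounds for $G$, but they become very slow as the drift $\eta$ of the chain approaches zero. Relaxed versions were proposed in [7], and a faster family of inner-outer iterations in [3]. Gemignani and Meini [8] derived from a staircase splitting the scheme
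$$
\begin{cases}(I-A_0)Y_k=A_{-1}+\sum_{i\ge1}A_iX_k^{i+1},\\ X_{k+1}=Y_k+\omega_{k+1}(I-A_0)^{-1}A_1(Y_k^2-X_k^2),\end{cases}\qquad k\ge0, \tag{2}
$$
which reduces to the traditional iteration for $\omega_k=0$.

They call a sequence $\omega_k\ge0$ *eligible* if it keeps $X_k\mathbf e\le\mathbf e$ and satisfies an implicit matrix inequality. For $X_0=0$ and $\eta<0$, they prove that an eligible sequence gives $0\le X_k\le Y_k\le X_{k+1}\le G$ and $X_k\to G$. For a constant parameter $\omega$, under further positivity conditions, they bound the asymptotic rate by a number $\rho_\omega$ which satisfies $1-\rho_\omega\le(1+\omega)(1-\rho_0)$. Thus their estimate improves on the traditional one by a factor of at most $1+\omega$.

We show that the same scheme is capable of an exponential gain. Our rule alternates *short* steps, with $\omega_{k+1}=0$, and *long* steps, whose parameter is read off from two consecutive residuals. It has no tuning constants and uses no information on the drift. If $\sum_iA_i$ is irreducible and differs from $A_0$, the iterates stay below $G$ and converge to it (Proposition 6). If, in addition, $\sum_i i^2A_i$ converges, $A_{\pm1}\ne0$, and the nonzero columns of $G$ are positive, then $\|G-X_k\|\le\varepsilon$ as soon as
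$$
k\ \ge\ C\,\log\frac2\varepsilon\;\log\Big(2+\frac1{\varepsilon+|\eta|}\Big) \tag{3}
$$
(Theorem 8). This estimate is global and covers positive recurrent, null recurrent and transient chains. For banded chains, $C$ depends only on $n$, the bandwidth and the smallest nonzero entry of the blocks.

We also give a family of chains on which no nonnegative parameters keeping $X_k\le G$ improve the order of (3) (Theorem 13). On this family, every sequence with $X_k\le Y_k$, in particular every eligible one, needs $\Omega(1/(\varepsilon+|\eta|))$ steps. So the gain cannot in general be obtained within the framework of [8].

Several ingredients have earlier sources. Extrapolation by a factor $1/(1-\alpha)$ goes back to Aitken and Lyusternik (see [4]), and bounds of this kind for linear monotone iterations are found in Albrecht [1] and Porteus [10]. The convexity argument in Proposition 11 adapts the analysis of Newton's method by Esparza, Kiefer and Luttenberger [6]. Davis, Drusvyatskiy and Jiang [5] interlace short and long gradient steps to obtain a local $O(\log^2(1/\varepsilon))$ bound for functions with quartic growth. To our knowledge, neither (3) nor the lower bounds were known for relaxed fixed point iterations applied to (1).

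Our optimality statement concerns only the scheme (2) started from zero. Newton's method and cyclic reduction [2] have more expensive steps and better iteration counts. A stochastic starting matrix often removes the slowdown for recurrent chains [8, 9], but its iterates are not lower bounds, and they cannot converge to $G$ when the chain is transient.

Section 2 fixes the assumptions, and Section 3 studies the linear operators that propagate errors and residuals. The strategy is introduced in Section 4 and its rate is estimated in Section 5. Section 6 contains the lower bounds, Section 7 the cost analysis, and Section 8 the conclusions.

## 2 Preliminaries and assumptions

We always assume that $A=\sum_{i\ge-1}A_i$ is irreducible and stochastic, and that $A\ne A_0$. Then $(I-A_0)^{-1}=\sum_{r\ge0}A_0^r$. Set
$$
B_i=(I-A_0)^{-1}A_i\quad(i\ne0),\qquad B_+=\sum_{i\ge1}B_i,\qquad B=B_{-1}+B_+ .
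$$
The matrix $B$ is stochastic. With $F(X)=B_{-1}+\sum_{i\ge1}B_iX^{i+1}$, the scheme (2) reads
$$
Y_k=F(X_k),\qquad X_{k+1}=Y_k+\omega_{k+1}\Gamma_k,\qquad \Gamma_k=B_1(Y_k^2-X_k^2).
$$
The map $F$ is continuous and order preserving on $\{0\le X\le G\}$. It is known [2] that $G\mathbf e\le\mathbf e$ and that the traditional iterates $Z_k=F^k(0)$ increase to $G$.

Let $\mathbf v>0$ be the stationary probability vector of $A$. The drift is $\eta=\mathbf v^T\sum_iiA_i\mathbf e$, provided that this series converges. For the rate estimate we need two more conditions.

- **H1.** $A_{-1}\ne0$, $A_1\ne0$, and $\sum_i i^2A_i$ converges.
- **H2.** Every nonzero column of $G$ is positive.

If $A_1=0$, the parameter in (2) has no effect. The matrices $Z_k$, $k\ge1$, and $G$ have the same zero columns as $A_{-1}$, and $G\ge B_{-1}$. Hence H2 holds, for instance, if $A_0$ is irreducible or if the nonzero columns of $A_{-1}$ are positive.

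Let $\mathcal I$ be the set of indices of the nonzero rows of $B_+$. Let $\mathcal J\subseteq\mathcal T$ be the sets of indices of the nonzero columns of $B_{-1}$ and of $B$, respectively. Under H1 and H2 we can fix an integer $q\ge2$ and a number $0<\theta<1$ such that:

- (a) all entries of $Z_q$ in the columns $\mathcal J$ are at least $\theta$;
- (b) the nonzero entries of $B_{-1},B_1,\dots,B_q$ are at least $\theta$, and for $i>q$ the support of $B_i$ is contained in that of $B_2+\dots+B_q$;
- (c) $\sum_{i\ge1}(i+1)^2\|B_i\|\le1/\theta$.

The letters $c$ and $C$ denote positive constants that depend only on $n,q,\theta$ and may change from line to line.

**Remark 1.** Suppose that $A_i=0$ for $i>\ell$ and that all nonzero entries of the $A_i$ are at least $\kappa$. The nonzero entries of the $B_i$ are then at least $\kappa^n$. The support of $Z_k$ increases with $k$ and determines that of $Z_{k+1}$, so $Z_{n^2}$ has the same support as $G$. We may therefore take $q=\max\{2,\ell,n^2\}$, and $\theta$ depending only on $n,\ell,\kappa$. In particular, the constants are uniform in the drift.

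## 3 Nonlinear matrix equations and positive linear operators

For $0\le X,X'\le G$ define
$$
L(X',X)H=\sum_{i\ge1}B_i\sum_{j=0}^i X'^{\,j}HX^{i-j}.
$$
Then $F(X')-F(X)=L(X',X)(X'-X)$. For $H\ge0$, the matrix $L(X',X)H$ is nondecreasing in $X'$, $X$ and $H$. The first result does not require H1 or H2.

**Proposition 2.** *Let $0\le X\le G$ and $D_j=F^{j+1}(X)-F^j(X)$. Suppose that $D_0\ge0$, $D_0\ne0$, and $D_1\ge\alpha D_0$ for some $\alpha\ge0$. Then $\alpha<1$ and, for all $j\ge0$,*
$$
D_{j+1}\ge\alpha D_j,\qquad D_j\le(1-\alpha)\big(G-F^j(X)\big).
$$

*Proof.* The matrices $F^j(X)$ increase and are bounded by $G$. Hence the operators $N_j=L(F^{j+1}(X),F^j(X))$ increase with $j$. By induction,
$$
D_{j+1}=N_jD_j\ge N_{j-1}D_j\ge\alpha N_{j-1}D_{j-1}=\alpha D_j .
$$
Therefore $G-F^j(X)\ge\sum_{r\ge j}D_r\ge\sum_{r\ge0}\alpha^rD_j$, and the claims follow. ∎

In the rest of this section we assume H1 and H2. Put
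$$
\sigma=\mathbf v^T(A-A_0)\mathbf e\in(0,1],\qquad \boldsymbol\pi^T=\sigma^{-1}\mathbf v^T(I-A_0)=\sigma^{-1}\mathbf v^T(A-A_0).
$$
This is a stationary probability vector of $B$, and its support is $\mathcal T$. Define also
$$
V(X)=\sum_{i\ge1}B_i\sum_{j=0}^iX^j,\qquad \mathbf y^T=\boldsymbol\pi^T(I-V(G)),\qquad \mathbf d=\mathbf e-G\mathbf e .
$$

**Proposition 3.** *The following properties hold.*

1. *Each $a\in\mathcal T$ satisfies $\pi_a\ge c$, and is the endpoint of a path of length less than $n$ (possibly zero) in the graph of $B_+$ that starts in $\mathcal J$.*
2. *Each nonzero column of a matrix $B_i$ has a nonzero entry in a row of $\mathcal T$. Moreover, $\mathcal I\cap\mathcal J\ne\emptyset$.*
3. *We have $\mathbf y\ge0$, and $y_b\ge\theta\,\mathbf y^T\mathbf e$ for $b\in\mathcal J$. Moreover, $|\eta|\le\mathbf y^T\mathbf e+C\max_{b\in\mathcal J}d_b$.*

*Proof.* 1. Any phase can be joined to $a\in\mathcal T$ by a path in the graph of $A$ whose last edge belongs to $A-A_0$. Merging each string of $A_0$-edges with the edge that follows it gives a path in the graph of $B$. A shortest such path has fewer than $n$ edges, each of weight at least $\theta$. Starting from a phase where $\boldsymbol\pi$ is at least $1/n$, we get $\pi_a\ge\theta^n/n$. A shortest path from $\mathcal J$ to $a$ does not return to $\mathcal J$, so it uses no edge of $B_{-1}$.

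2. The first claim follows from $\boldsymbol\pi^TB_i=\sigma^{-1}\mathbf v^TA_i$ and $\mathbf v>0$. Since $B_1\ne0$, there is then some $a\in\mathcal I\cap\mathcal T$. The path of part 1 ending at $a$ starts in $\mathcal I\cap\mathcal J$.

3. Expanding the product gives $(I-V(X))(I-X)=I-B+F(X)-X$. Hence
$$
\boldsymbol\pi^T(I-V(X))(I-X)=\boldsymbol\pi^T(F(X)-X). \tag{4}
$$
For $0<t<1$, let $G_t$ be the increasing limit of the iterates of $tF$ started from zero. Then $G_t=tF(G_t)\le G$ and $G_t\mathbf e\le t\mathbf e$. As $t\uparrow1$, the matrices $G_t$ increase to a solution of (1), which is $G$ by minimality. Since $(I-G_t)^{-1}\ge0$ and $F(G_t)\ge G_t$, equation (4) gives $\boldsymbol\pi^T(I-V(G_t))\ge0$. In the limit, $\mathbf y\ge0$. Equation (4) also gives $\mathbf y^T=\mathbf y^TG$, so $y_b\ge\theta\,\mathbf y^T\mathbf e$ for $b\in\mathcal J$ by (a).

Next, $\sum_{i\ge1}(i+1)\boldsymbol\pi^TB_i\mathbf e=1+\eta/\sigma$. Consequently
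$$
\frac\eta\sigma=\Delta-\mathbf y^T\mathbf e,\qquad \Delta=\sum_{i\ge1}\boldsymbol\pi^TB_i\sum_{j=1}^i(\mathbf e-G^j\mathbf e)\ge0 .
$$
We have $\mathbf e-G^j\mathbf e=\sum_{r<j}G^r\mathbf d$, and the columns of $B_iG^r$ outside $\mathcal T$ vanish. So (c) gives $\Delta\le C\max_{a\in\mathcal T}d_a$. Finally, $\mathbf d=\sum_{i\ge1}B_i(\mathbf e-G^{i+1}\mathbf e)\ge B_+\mathbf d$. Following the paths of part 1, we obtain $\max_{\mathcal T}d_a\le\theta^{-n}\max_{\mathcal J}d_b$. ∎

We now impose the following nondegeneracy condition. The chains that violate it are treated directly in the proof of Theorem 8.

- **N.** Either $B_i\ne0$ for some $i\ge2$, or $B_1$ has a nonzero column with index in $\mathcal I$.

Under N there are $0\le j<i\le q$, $\hat a\in\mathcal I\cap\mathcal T$ and $\hat b\in\mathcal I$ such that
$$
(B_iZ_q^j)_{\hat a\hat b}\ge\theta^2. \tag{5}
$$
Indeed, in the first case take $2\le i\le q$ with $B_i\ne0$, $j=1$ and $\hat b\in\mathcal I\cap\mathcal J$. In the second case take $i=1$ and $j=0$. In both cases Proposition 3(2) provides $\hat a$.

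Let $\mathcal S$ be the space of real matrices supported on $\mathcal I\times\mathcal J$, and let $\mathcal X=\{X:Z_q\le X\le G\}$. If $X\in\mathcal X$, then $F(X)\in\mathcal X$ and $G-X\in\mathcal S$. We call an operator $L(X',X)$ with $X,X'\in\mathcal X$ *admissible*. Admissible operators map $\mathcal S$ into itself, and they dominate $\mathcal L=L(Z_q,Z_q)$. By (c), they have norm at most $C$, and they are $C$-Lipschitz in $X'$ and in $X$.

For $H\in\mathcal S$ put
$$
\varphi(H)=\boldsymbol\pi^TH\mathbf e,\qquad m(H)=\min_{\mathcal I\times\mathcal J}H_{ab},\qquad \operatorname{osc}H=\max_{\mathcal I\times\mathcal J}H_{ab}-m(H).
$$
The product $H\circ H'$ and the quotient $H/H'$ are taken entrywise on $\mathcal I\times\mathcal J$. Set $p=2n+1$.

**Proposition 4.** *Assume H1, H2 and N. Let $H\ge0$ belong to $\mathcal S$, and let $L,L_0,L_1,\dots$ be admissible.*

1. *$\varphi(LH)\le\varphi(H)$ and $\|LH\|\le C\varphi(H)$.*
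2. *$m(\mathcal LH)\ge c\,m(H)$ and $m(\mathcal L^pH)\ge c\,\varphi(H)$.*
3. *Let $H_0=H$ and $H_{j+1}=L_jH_j$. Then $m(H_j)\ge c\|H_j\|$ for $j\ge p$. If $\varphi(H)>0$, the operators $Q_jf=L_j(H_j\circ f)/H_{j+1}$, $j\ge p$, are stochastic, and*
$$
\operatorname{osc}(Q_{j+p-1}\cdots Q_jf)\le(1-c_0)\operatorname{osc}f
$$
*with a constant $c_0=c_0(n,q,\theta)\in(0,1)$.*

*Proof.* 1. We have $\varphi(LH)\le\boldsymbol\pi^TV(G)H\mathbf e=\varphi(H)-\mathbf y^TH\mathbf e\le\varphi(H)$. The matrix $LH$ depends only on the rows of $H$ in $\mathcal T$, whose entries are at most $C\varphi(H)$ by Proposition 3(1). This gives the second bound.

2. For $r\ge1$, the entries of $Z_q^r$ in the columns $\mathcal J$ are at least $\theta^r$. We keep in $\mathcal LH$ only a term with $i\le q$ and $j=0$, or a term with $i\le q$ and $j=i$, or the term given by (5). For all $b,b'\in\mathcal J$ this yields, respectively,
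$$
\begin{aligned}
(\mathcal LH)_{ab}&\ge cH_{a'b'}&&\text{if }(B_+)_{aa'}>0, &&(6)\\
(\mathcal LH)_{ab}&\ge cH_{a'b}&&\text{if }a\in\mathcal I,\ a'\in\mathcal I\cap\mathcal J, &&(7)\\
(\mathcal LH)_{\hat ab}&\ge cH_{\hat bb'}. && &&(8)
\end{aligned}
$$
The first claim follows from (7).

Let $a'\in\mathcal I\cap\mathcal T$. Apply (6) backwards along the path of Proposition 3(1), which starts in $\mathcal I\cap\mathcal J$, and use (7) for the remaining steps. We get
$$
(\mathcal L^nH)_{ab}\ge cH_{a'b}\qquad\text{for all }a\in\mathcal I,\ b\in\mathcal J. \tag{9}
$$
Choose $(a',b')$ so that $H_{a'b'}\ge\varphi(H)/n$ and $a'\in\mathcal I\cap\mathcal T$. Apply (9), then (8), and then (9) again with $\hat a$ in place of $a'$. The result is $m(\mathcal L^pH)\ge c\,\varphi(H)$.

3. By parts 1 and 2, $m(H_j)\ge c\,\varphi(H_{j-p})\ge c\,\varphi(H_{j-1})\ge c\|H_j\|$. If $\varphi(H)>0$, part 2 shows that $m(H_j)>0$ for all $j\ge p$. So $Q_j$ is well defined, is positive, and fixes constants.

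Fix a position $(a,b)\in(\mathcal I\cap\mathcal T)\times\mathcal J$. For $f\ge0$,
$$
Q_{j+p-1}\cdots Q_jf=\frac{L_{j+p-1}\cdots L_j(H_j\circ f)}{H_{j+p}}\ge c\,\frac{\varphi(H_j\circ f)}{\|H_j\|}\ge c_0f_{ab}.
$$
Applying this to $f-\min f$ and to $\max f-f$ gives the contraction. ∎

The drift enters the analysis through the next estimate.

**Proposition 5.** *Assume H1, H2 and N. For $X\in\mathcal X$, the error $E=G-X$ and the residual $R=F(X)-X$ satisfy*
$$
\varphi(R)\ge c\,m(E)\big(|\eta|+m(E)\big).
$$

*Proof.* We have $R=E-L(G,X)E$, and $X^{i-j}\mathbf e\le X\mathbf e$ for $j<i$. With $W=\sum_{i\ge1}B_i\sum_{j<i}G^j$, it follows that
$$
\varphi(R)\ge\mathbf y^TE\mathbf e+\boldsymbol\pi^TWE(\mathbf e-X\mathbf e).
$$
Since $\mathcal I\cap\mathcal J\ne\emptyset$, the first term is at least $\theta\,m(E)\,\mathbf y^T\mathbf e$.

By (5), $(\boldsymbol\pi^TW)_{\hat b}\ge c$. So the second term is at least $c\,m(E)\max_{b\in\mathcal J}(\mathbf e-X\mathbf e)_b$. Since $\mathbf e-X\mathbf e=\mathbf d+E\mathbf e$, this maximum is at least $\max_{\mathcal J}d_b$ and at least $m(E)$. Proposition 3(3) completes the proof. ∎

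## 4 A new adaptive strategy

Let $X_0=0$, and write $R_k=Y_k-X_k$ and $E_k=G-X_k$. Step $k$ is the computation of $X_{k+1}$.

**Strategy.** Step $k\ge1$ is *long* if step $k-1$ is short and the following two conditions hold.

- $R_{k-1}\ge0$, $R_{k-1}\ne0$, and $R_k$ vanishes wherever $R_{k-1}$ does.
- The minimum $\alpha_k$ and the maximum $\beta_k$ of the ratios $(R_k)_{ab}/(R_{k-1})_{ab}$, taken over the support of $R_{k-1}$, satisfy $2\beta_k\le1+\alpha_k$.

Every other step, including step $0$, is *short*. We set
$$
\omega_{k+1}=\begin{cases}1/(1-\alpha_k)&\text{if step }k\text{ is long},\\0&\text{if step }k\text{ is short}.\end{cases} \tag{10}
$$

Convergence requires neither H1 nor H2, and no condition on the drift.

**Proposition 6.** *The sequence generated by (2) and (10) is well defined. It satisfies $Z_k\le X_k\le G$ and $Y_k\le X_{k+1}$, and hence converges to $G$. If $A_i=0$ for $i\ge2$, it also satisfies $X_k\le Y_k$, so the convergence is monotone.*

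*Proof.* We argue by induction. If $Z_k\le X_k\le G$, then $Z_{k+1}\le Y_k\le G$, which settles the case of a short step.

At a long step we have $X_k=F(X_{k-1})\ge X_{k-1}$, so $\alpha_k\ge0$. Proposition 2 applies to $X=X_{k-1}$ and $\alpha=\alpha_k$, with $D_0=R_{k-1}$, $D_1=R_k$ and $D_2=F(Y_k)-F(X_k)$. It gives $\alpha_k<1$ and $\omega_{k+1}D_2\le G-Y_k$. Since $0\le\Gamma_k\le D_2$, we obtain $Y_k\le X_{k+1}\le G$.

For the last claim, note that a short step preserves the property $R_k\ge0$. At a long step we now have $\Gamma_k=D_2$. Writing $\omega=\omega_{k+1}$, we find
$$
F(X_{k+1})\ge F(Y_k)+\omega L(Y_k,X_k)D_2\ge F(Y_k)+\omega\alpha_kL(Y_k,X_k)D_1=Y_k+(1+\omega\alpha_k)D_2 .
$$
The right-hand side is $X_{k+1}$, because $1+\omega\alpha_k=\omega$. ∎

**Remark 7.** In general a long step may create negative entries in the residual. If one leaves the family (2) and replaces $\Gamma_k$ by $F(Y_k)-Y_k$ at long steps, the last computation gives monotone convergence for every chain. Theorem 8 remains valid for this variant, since its proof uses only $B_1(Y_k^2-X_k^2)\le\Gamma_k\le F(Y_k)-Y_k$.

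## 5 Estimate of the convergence rate

**Theorem 8.** *Assume H1 and H2, and let $X_k$ be generated by (2) and (10) from $X_0=0$. There is a constant $C=C(n,q,\theta)$ such that, for every $0<\varepsilon<1$,*
$$
\|G-X_k\|\le\varepsilon\qquad\text{for all}\quad k\ge C\,\log\frac2\varepsilon\;\log\Big(2+\frac1{\varepsilon+|\eta|}\Big).
$$

**Corollary 9.** *Under H1 and H2, $\|G-X_k\|\le C\exp(-c\sqrt k)$ for every value of the drift. If $\eta\ne0$, then*
$$
\limsup_{k\to\infty}\|G-X_k\|^{1/k}\le1-\frac{c}{\log(2+1/|\eta|)} .
$$

The corollary follows by dropping $|\eta|$, respectively $\varepsilon$, from the second logarithm. To prove the theorem, we show that each long step removes a fixed fraction of $\varphi(E_k)$, and that long steps are separated by logarithmically many short ones. Propositions 10–12 assume H1, H2 and N.

### 5.1 The effect of a long step

**Proposition 10.** *For $k\ge q$ we have $\varphi(E_{k+1})\le\varphi(E_k)$ and $\|E_{k+1}\|\le C\varphi(E_k)$. Moreover, $\|E_k\|\le C/k$ for $k\ge1$.*

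*Proof.* We have $0\le E_{k+1}\le G-Y_k=L(G,X_k)E_k$, so the first two claims follow from Proposition 4(1).

Put $\phi_k=\varphi(G-Z_k)$. For $k\ge q+p$, Propositions 4(3) and 5 give $\phi_{k+1}\le\phi_k-c\,\phi_k^2$. Hence $\phi_k\le C/k$, and $\|E_{k+1}\|\le\|G-Z_{k+1}\|\le C\phi_k$. ∎

**Proposition 11.** *If step $k\ge q+1$ is long, then $\varphi(E_{k+1})\le(1-c)\varphi(E_k)$.*

*Proof.* Write $X,E,R$ for $X_{k-1},E_{k-1},R_{k-1}$, and put $\beta=\beta_k$. The condition $2\beta\le1+\alpha_k$ gives $\beta<1$ and $\omega_{k+1}\ge1/(2(1-\beta))$. Moreover,
$$
\mathcal LR\le L(X,X)R\le L(X_k,X)R=R_k\le\beta R,\qquad \mathcal LE\le L(G,X)E=E-R\le E .
$$
Thus $\mathcal L^pR\le R$ and $\mathcal L^pE\le E$, and Proposition 4(2) yields
$$
m(R)\ge c\,\varphi(R),\qquad m(E)\ge c\,\varphi(E). \tag{11}
$$

The entries of $t\mapsto L(X+tE,X+tE)E$ are power series with nonnegative coefficients, hence convex on $[0,1]$. Their integral over $[0,1]$ is $F(G)-F(X)=E-R$. By the trapezoidal bound,
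$$
E\le R+\tfrac12L(X,X)E+\tfrac12L(G,G)E .
$$
Define $\psi(H)=\varphi(H)-\varphi(L(X,X)H)$. Applying $\varphi$ to the last inequality and using Proposition 4(1), we get $\psi(E)\le2\varphi(R)$. On the other hand, $\psi(R)\ge(1-\beta)\varphi(R)$.

The linear functional $\psi$ is nonnegative on the nonnegative matrices of $\mathcal S$, and it depends only on the rows in $\mathcal T$. On these rows, (11) and Proposition 3(1) give $\varphi(R)E\ge c\,\varphi(E)R$. Therefore
$$
2\varphi(R)^2\ge\varphi(R)\psi(E)\ge c\,\varphi(E)\psi(R)\ge c\,(1-\beta)\varphi(E)\varphi(R).
$$
It follows that
$$
\varphi(R)\ge c\,(1-\beta)\varphi(E). \tag{12}
$$
This also holds if $\varphi(R)=0$, since then $\varphi(E)=0$ by Proposition 5 and (11).

Finally, $\Gamma_k=B_1(X_kR_k+R_kY_k)\ge B_1Z_qR_k$. Proposition 3 gives $\boldsymbol\pi^TB_1\mathbf e\ge c$ and $\mathcal I\cap\mathcal J\ne\emptyset$, so $\varphi(\Gamma_k)\ge c\,m(R_k)$. Also $m(R_k)\ge m(\mathcal LR)\ge c\,\varphi(R)$. By (12),
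$$
\omega_{k+1}\varphi(\Gamma_k)\ge c\,\varphi(E)\ge c\,\varphi(E_k).
$$
Since $\varphi(E_{k+1})\le\varphi(E_k)-\omega_{k+1}\varphi(\Gamma_k)$, the claim follows. ∎

### 5.2 The number of short steps

**Proposition 12.** *There is $k_0=k_0(n,q,\theta)\ge q+1$ with the following property. Let $s\ge k_0$, $0<\varepsilon<1$ and $\delta=\varepsilon+|\eta|$. If the steps $k=s,\dots,s+J$ are all short and $\varphi(E_k)\ge\varepsilon$ for all of them, then $J\le C\log(2+1/\delta)$.*

*Proof.* We consider only indices $k$ with $s+p\le k\le s+J-p-2$. This restriction changes $J$ by at most a constant. Along the run,
$$
E_{k+1}=M_kE_k,\quad R_{k+1}=N_kR_k,\qquad M_k=L(G,X_k),\quad N_k=L(X_{k+1},X_k).
$$
By Proposition 4(3), $m(E_k)\ge c\|E_k\|\ge c\,\varepsilon$. Put $U_k=R_k/E_k$, and let $\mu_k$ be the largest entry of $U_k$. Since $R_k=E_k-M_kE_k$, the entries of $U_k$ are bounded in modulus by $C$. From $\varphi(R_k)\le\mu_k\varphi(E_k)$ and Proposition 5 we obtain
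$$
\mu_k\ge c\,\delta. \tag{13}
$$

We use the following observation twice. Let $Q_k$ be operators as in Proposition 4(3), and suppose that $f_{k+1}=Q_kf_k+g_k$ with $\max|g_k|\le C\|R_k\|$. Since the $Q_k$ are stochastic and $\|R_{k+1}\|\le C\|R_k\|$, we have
$$
\operatorname{osc}f_{k+p}\le(1-c_0)\operatorname{osc}f_k+C_0\|R_k\| . \tag{14}
$$
In both applications $C_0$ depends only on $n,q,\theta$. By Proposition 10, we can choose $k_0$ so that $\|E_k\|\le c_0/(4C_0)$ for $k\ge k_0$.

*The residual becomes nonnegative.* Let $Q_k$ be associated with the sequence $E_{k+1}=M_kE_k$. Then
$$
U_{k+1}=Q_kU_k+\frac{(N_k-M_k)R_k}{E_{k+1}} .
$$
Since $\|N_k-M_k\|\le C\|E_{k+1}\|\le C\,m(E_{k+1})$, inequality (14) holds for $f_k=U_k$.

Suppose that $R_k$ has a negative entry. Then $U_k$ takes both signs, so $\operatorname{osc}U_k\ge\max|U_k|\ge c\,\delta$ and $\|R_k\|\le\|E_k\|\operatorname{osc}U_k$. Thus (14) gives
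$$
\operatorname{osc}U_{k+p}\le(1-c_0/2)\operatorname{osc}U_k .
$$
The oscillation is initially at most $C$, and it cannot fall below $c\,\delta$ while $R_k$ has a negative entry. Hence either the run already has the asserted length, or $R_{k_1}\ge0$ for some $k_1\le s+C\log(2+1/\delta)$. In the second case $R_k\ge0$ for the rest of the run, and $\varphi(R_{k_1})>0$ by Proposition 5.

*The ratios become nearly equal.* Let $k\ge k_1+p$. By Proposition 4(3), $m(R_k)\ge c\|R_k\|>0$. The entries of $T_k=R_{k+1}/R_k$ therefore lie in $[0,C]$. Their minimum is $\alpha_{k+1}$ and their maximum is $\beta_{k+1}$. Let now $Q_k$ be associated with the sequence $R_{k+1}=N_kR_k$. Then
$$
T_{k+1}=Q_kT_k+\frac{(N_{k+1}-N_k)R_{k+1}}{R_{k+1}} .
$$
Since $\|N_{k+1}-N_k\|\le C\|R_k\|$, inequality (14) holds for $f_k=T_k$.

Proposition 2, applied to $X_k$, gives $R_k\le(1-\alpha_{k+1})E_k$, that is, $1-\alpha_{k+1}\ge\mu_k$. Step $k+1$ is short, although step $k$ is short and the first condition of the strategy holds. So the second condition fails, which means that
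$$
\operatorname{osc}T_k=\beta_{k+1}-\alpha_{k+1}>\tfrac12(1-\alpha_{k+1})\ge\tfrac12\mu_k\ge c\,\delta .
$$
In particular, $\|R_k\|\le\mu_k\|E_k\|\le2\|E_k\|\operatorname{osc}T_k$. Then (14) gives $\operatorname{osc}T_{k+p}\le(1-c_0/2)\operatorname{osc}T_k$. As before, this can continue for at most $C\log(2+1/\delta)$ steps. ∎

### 5.3 Proof of Theorem 8

Suppose first that N holds. Let $K$ be the first index $K\ge k_0$ with $\varphi(E_K)<\varepsilon$. By Propositions 10 and 11, at most $C\log(2/\varepsilon)$ of the steps $k_0,\dots,K-1$ are long. By Proposition 12, each run of short steps among them has length at most $C\log(2+1/(\varepsilon+|\eta|))$. So $K+1$ is bounded by the right-hand side of (3). For $k>K$, Proposition 10 gives $\|E_k\|\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ changes only the constant in (3).

Suppose now that N fails. Then $B_i=0$ for $i\ge2$, and $B_1H=0$ for every $H\in\mathcal S$. With $U=B_1G$ we get $G-Z_{k+1}=U(G-Z_k)$ for $k\ge1$. Moreover, $Z_{k+1}\le B_{-1}+UZ_k$ and $B_{-1}\mathbf e\le\mathbf e-U\mathbf e$. Hence
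$$
\theta\mathbf e\le Z_q\mathbf e\le\sum_{r<q}U^r(\mathbf e-U\mathbf e)=\mathbf e-U^q\mathbf e .
$$
Therefore $\|E_k\|\le\|G-Z_k\|\le(1-\theta)^{\lfloor(k-1)/q\rfloor}$, which implies the claim. ∎

## 6 Optimality of the estimate

Let $-\frac14\le\eta\le0$ and $\tau=(1+2\eta)/6\in[\frac1{12},\frac16]$. Put
$$
\mathbf g=\begin{bmatrix}1/2\\1/2\end{bmatrix},\quad
\mathbf a_{-1}=\begin{bmatrix}1/2\\1-2\tau\end{bmatrix},\quad
\mathbf a_1=\begin{bmatrix}1/2\\0\end{bmatrix},\quad
\mathbf a_2=\begin{bmatrix}0\\2\tau\end{bmatrix},\quad
\Pi_\pm=\frac12\begin{bmatrix}1&\pm1\\\pm1&1\end{bmatrix}.
$$
Consider the chain with four phases whose only nonzero blocks are
$$
A_{-1}=\mathbf a_{-1}\mathbf g^T\otimes I_2,\qquad A_1=\mathbf a_1\mathbf g^T\otimes(\Pi_+-\tfrac18\Pi_-),\qquad A_2=\mathbf a_2\mathbf g^T\otimes I_2. \tag{15}
$$
The matrix $A$ is irreducible and doubly stochastic, and the drift is $\sum_ii\,\mathbf g^T\mathbf a_i=3\tau-\frac12=\eta$. All nonzero entries of the blocks are at least $1/12$.

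**Theorem 13.** *The chains (15) satisfy H1 and H2, with $q$ and $\theta$ independent of $\eta$. Let $X_0=0$, and let $\omega_j\ge0$ be any parameters for which (2) gives $X_j\le G$ for all $j$. Suppose that $\|G-X_k\|\le\varepsilon\le12^{-4}$ with $\varepsilon>0$, and put $\delta=\varepsilon+|\eta|$. Then*
$$
k\ge\frac1{1008}\,\log\frac1\varepsilon\,\log\frac1\delta .
$$
*If in addition $X_j\le Y_j$ for all $j$, then*
$$
k\ge\frac1{600\,\delta}\log\frac{2\delta}\varepsilon .
$$

*Proof.* *Reduction to two scalar recurrences.* By induction, every iterate has the form
$$
X_j=\mathbf x_j\mathbf g^T\otimes\Pi_++\mathbf z_j\mathbf g^T\otimes\Pi_- .
$$
Put $\xi_j=\mathbf g^T\mathbf x_j$ and $\zeta_j=\mathbf g^T\mathbf z_j$, and define
$$
h(\xi)=\tfrac34-\tau+\tfrac14\xi^2+\tau\xi^3,\qquad f(\zeta)=\tfrac34-\tau-\tfrac1{32}\zeta^2+\tau\zeta^3 .
$$
Writing $\omega=\omega_{j+1}$, we have
$$
\begin{aligned}
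\mathbf x_{j+1}&=\mathbf a_{-1}+\xi_j^2\mathbf a_1+\xi_j^3\mathbf a_2+\omega\big(h(\xi_j)^2-\xi_j^2\big)\mathbf a_1,\\
\xi_{j+1}&=h(\xi_j)+\tfrac\omega4\big(h(\xi_j)^2-\xi_j^2\big),\\
\zeta_{j+1}&=f(\zeta_j)-\tfrac\omega{32}\big(f(\zeta_j)^2-\zeta_j^2\big).
\end{aligned} \tag{16}
$$
For $t=1-\xi\in(0,1]$,
$$
0<h(\xi)-\xi=|\eta|t+(\tfrac14+3\tau)t^2-\tau t^3\le t(|\eta|+t). \tag{17}
$$
Also, $f(0)\in[\frac7{12},\frac34]$, and $f$ maps this interval into itself, because $\frac7{12}\tau>\frac1{32}$. Passing to the limit in the traditional iteration, we find
$$
G=\mathbf e\mathbf g^T\otimes\Pi_++\mathbf z\mathbf g^T\otimes\Pi_-,\qquad \mathbf z=\begin{bmatrix}1/2-\gamma^2/16\\1-2\tau(1-\gamma^3)\end{bmatrix},
$$
where $\gamma=\mathbf g^T\mathbf z=f(\gamma)\in[\frac7{12},\frac34]$. The entries of $G$ are $(1\pm z_a)/4$, so $G>0$. The first assertion now follows from Remark 1.

Put $t_j=1-\xi_j$ and $w_j=\gamma-\zeta_j$. The condition $X_j\le G$ is equivalent to $|\mathbf z-\mathbf z_j|\le\mathbf e-\mathbf x_j$. Hence
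$$
|w_j|\le t_j\le\|G-X_j\| .
$$
By (16) and (17), the sequence $t_j$ is nonincreasing, with $t_0=1$ and $t_1\le\frac5{12}$.

*The progress of one step is limited.* The second entry of $\mathbf e-\mathbf x_{j+1}$ equals $2\tau(1-\xi_j^3)\ge t_j/6$, and the first entry is nonnegative. So
$$
t_{j+1}\ge t_j/12 . \tag{18}
$$
Put $\delta_j=|\eta|+t_j$ and $\lambda_j=\log(t_j/t_{j+1})$. By (16) and (17), $t_j-t_{j+1}\le(1+\omega_{j+1})t_j\delta_j$. Together with (18) this gives
$$
\lambda_j\le12\,\frac{t_j-t_{j+1}}{t_j}\le12\min\{1,(1+\omega_{j+1})\delta_j\}. \tag{19}
$$

*Large parameters amplify the second component.* We have $\zeta_0=0$, and $\zeta_j\ge\gamma-t_j\ge0$ for $j\ge1$. Assume inductively that $w_j>0$, so that $0\le\zeta_j<\gamma$. Then $\gamma-f(\zeta_j)=\nu_jw_j$, where
$$
\nu_j=\tau(\gamma^2+\gamma\zeta_j+\zeta_j^2)-\tfrac1{32}(\gamma+\zeta_j).
$$
This number satisfies
$$
\tfrac12\ge\nu_j\ge(\gamma+\zeta_j)(\tau\gamma-\tfrac1{32})\ge\tfrac7{12}\cdot\tfrac5{288}>\tfrac1{128}.
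$$
Since $f(\zeta_j)-\zeta_j=(1-\nu_j)w_j$ and $f(\zeta_j)\ge\frac12$, the last line of (16) gives
$$
w_{j+1}=\Big(\nu_j+\frac{\omega_{j+1}}{32}(1-\nu_j)\big(f(\zeta_j)+\zeta_j\big)\Big)w_j\ge\frac{1+\omega_{j+1}}{128}\,w_j>0 .
$$
As $w_k\le1$ and $w_0=\gamma>\frac12$, we obtain $\prod_{j=1}^k(1+\omega_j)\le2\cdot128^k$. Therefore
$$
\sum_{j=1}^k\big(1+\log(1+\omega_j)\big)\le7k . \tag{20}
$$

*The first bound.* For $x\ge1$ and $u>0$ we have $\min\{1,xu\}\log(1/u)\le1+\log x$. So, whenever $\delta_j\le1$, (19) yields
$$
\lambda_j\log(1/\delta_j)\le12\big(1+\log(1+\omega_{j+1})\big).
$$
Let $j_0$ be the first index with $t_{j_0}\le\sqrt\varepsilon$. By (18), $t_{j_0}\ge\sqrt\varepsilon/12$. Using $t_k\le\varepsilon\le12^{-4}$ and $|\eta|\le\frac14$, we get
$$
\sum_{j=j_0}^{k-1}\lambda_j\ge\tfrac14\log\frac1\varepsilon,\qquad \delta_j\le|\eta|+\sqrt\varepsilon\le\delta^{1/3}\quad(j\ge j_0).
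$$
Summing over $j_0\le j<k$ and using (20) gives $\frac1{12}\log\frac1\varepsilon\log\frac1\delta\le84k$.

*The second bound.* Compare the first row sums in $X_{j+1}\le Y_{j+1}$, and write $h=h(\xi_j)$. We find
$$
\omega_{j+1}(h^2-\xi_j^2)\le\xi_{j+1}^2-\xi_j^2\le2(\xi_{j+1}-\xi_j)=2(h-\xi_j)+\tfrac12\omega_{j+1}(h^2-\xi_j^2).
$$
Hence $\omega_{j+1}(h^2-\xi_j^2)\le4(h-\xi_j)$. By (16) and (17), $t_j-t_{j+1}\le2t_j\delta_j$. The first inequality in (19) then gives $\lambda_j\le24\,\delta_j$.

Let $j_1$ be the first index with $t_{j_1}\le24\,\delta$. Then $t_{j_1}\ge2\delta$, by (18) if $j_1\ge1$, and because $t_0=1$ otherwise. For $j\ge j_1$ we have $\delta_j\le25\,\delta$, so $\lambda_j\le600\,\delta$. Since $\sum_{j=j_1}^{k-1}\lambda_j\ge\log(2\delta/\varepsilon)$, the second bound follows. ∎

By Theorems 8 and 13, the least number of steps in which (2) can approximate $G$ from below on the chains (15), with nonnegative parameters, is
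$$
\Theta\Big(\log\frac1\varepsilon\,\log\frac1{\varepsilon+|\eta|}\Big),
$$
uniformly for $-\frac14\le\eta\le0$ and $0<\varepsilon\le12^{-4}$. For $\eta<0$, the second bound of Theorem 13 applies to every eligible sequence of [8], including the constant parameters $0\le\omega\le1$.

## 7 Efficiency analysis

The test in the strategy uses only $R_{k-1}$ and $R_k$, and it costs $O(n^2)$ operations. A short step is otherwise one step of the traditional iteration. A long step requires the correction $\Gamma_k$, as does any step of (2) with nonzero parameter. No matrix other than $I-A_0$ has to be factored. If $A_i=0$ for $i>\ell$, each step therefore costs $O(\ell n^3)$ operations.

The analysis is in exact arithmetic, and we report no numerical experiments. We have not tried to optimize the constant of Theorem 8. The value given by the proof grows at least exponentially with $n$.

## 8 Conclusion and Future Work

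Under H1 and H2, a simple choice of the parameters makes the relaxed staircase iteration reach accuracy $\varepsilon$ from below in $O(\log^2(2/\varepsilon))$ steps, uniformly in the drift. In the worst case, the dependence on $\varepsilon$ and $\eta$ in (3) cannot be improved by nonnegative parameters that keep the iterates below $G$. It remains open whether a comparable rate can be obtained without H2, and how the test on the residual ratios should be implemented in floating point arithmetic.
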